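\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Kb}{\mathcal{K}_b}
\newcommand{\tM}{\widetilde M}

\title{\bf Influence Functions of Coarsened Causal Functionals\\ from a Secant Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discretizing a continuous mediator turns the mediation formula into a finite sum, at the price of a coarsening bias. Ou and Nabi (2026) reduce this bias to second order and derive the efficient influence function of a kernel-smoothed version of their functional. We give a short proof of their influence function theorem. Given two laws, we write down one random variable whose mean under each law is the value of the functional at that law. A difference quotient of the functional is then exactly an inner product with the score, and dominated convergence finishes the proof. No nuisance function is differentiated along the submodel, and there is no remainder to bound. The argument also settles the scope of the theorem. The published formula is correct when the kernel weights are held fixed, as its original derivation assumes. When the weights are renormalized under each law, the formula omits a term. We give a counterexample, and prove the corrected formulas, for fixed and for unknown kernel centers, by the same argument.
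\end{abstract}

\section{Introduction}
\label{sec:intro}

The mediation formula averages the outcome regression of one treatment arm over the mediator distribution of the other \cite{pearl}. Binning a continuous mediator makes this average easy to compute, but changes its value by an amount of the order of the bin width. Ou and Nabi \cite{ou} show that the error becomes quadratic if the regression is evaluated at within-bin means. To allow one-step estimation, they replace each point evaluation by a kernel-weighted average. Their Theorem~5.2 gives the efficient influence function (EIF) of the resulting parameter for fixed kernel centers, and the text after it adds a term for unknown centers.

There are several routes to a result of this kind. The derivation in \cite{ou}, the only one we know for this parameter, assigns an influence function to each conditional mean and combines these by the product and chain rules. This calculus is convenient \cite{kennedy,hines,balkus}. With continuous covariates, however, a conditional mean at a point has no square-integrable influence function, so the output is a candidate that still needs verification. Luedtke \cite{luedtke} makes such a calculus rigorous through a differentiability theory for Hilbert-valued maps. Another route computes the remainder of a von Mises expansion and shows that it is negligible \cite[Section~3.2]{kennedy}. A third deduces pathwise differentiability from Neyman orthogonality. The general result of Chen, Kennedy and Balakrishnan \cite[Theorem~1]{chen} does so once the target and the nuisances are known to be differentiable along a dense class of submodels. Each of these routes needs a derivative or a rate for the nuisance functions.

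In this paper we use only their continuity. For the parameter $\Psi$ and a submodel $dP_t=(1+ts)\,dP$, we exhibit a random variable $U_t$ with mean $\Psi(P_t)$ under $P_t$ and mean $\Psi(P)$ under $P$. Subtracting the two means gives the secant identity
\begin{equation}
\frac{\Psi(P_t)-\Psi(P)}{t}=\E(U_t\,s),
\label{eq:secant}
\end{equation}
and letting $t\to0$ proves differentiability and identifies the EIF together. The proof needs no lower bound on the propensity score, no bound on the outcome, and no discreteness of the covariates. It gives the formula of \cite{ou} for fixed weights. If only the centers are fixed, that formula is false in general, and the same proof gives the correct one.

The ingredients have precedents. The mean of $U_t$ under $P$ is found by the telescoping that underlies multiply robust estimation \cite{bang,tchetgen}. Differentiating by showing that a secant slope is continuous is Carath\'eodory's device \cite{kuhn}. The closest argument we know is that of Rotnitzky, Smucler and Robins \cite[proof of Proposition~1]{rotnitzky}. For a parameter already assumed to be regular, they apply exact robustness identities to one nuisance at a time and add the partial derivatives. We instead take the weights from $P$ and the regressions from $P_t$, which gives a single exact identity while all nuisances move together.

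\section{Target estimands}
\label{sec:estimands}

Let $O=(C,A,M,Y)\sim P$ consist of covariates, an exposure in $\{a_0,a_1\}$, a mediator in $[\ell,u]$, and a real outcome. We abbreviate $\E(\cdot\mid A=a,C)$ to $\E(\cdot\mid a,C)$. With $\mu(m,c)=\E(Y\mid M=m,A=a_1,C=c)$, the mediation functional is $\E\{\theta(C)\}$, where
\[
\theta(c)=\E\{\mu(M,c)\mid a_0,c\}.
\]
Assume that $\pi(a\mid C)=P(A=a\mid C)$ is almost surely positive for both values of $a$. The inverse probability weights $W_j=\I(A=a_j)/\pi(a_j\mid C)$ satisfy
\begin{equation}
\E(W_jZ\mid C)=\E(Z\mid a_j,C),\qquad j=0,1,
\label{eq:ipw}
\end{equation}
whenever $Z\ge0$ or $W_jZ$ is integrable.

We use the usual submodels for the nonparametric model, $dP_t=(1+ts)\,dP$ with $s$ bounded and $\E(s)=0$; see \cite[Section~25.3]{vdv} and \cite[Section~3]{kennedy}. The EIF of a parameter $\Psi$ at $P$ is a function $\phi$ with mean zero and finite variance such that
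\begin{equation}
\frac{d}{dt}\Psi(P_t)\Big|_{t=0}=\E(\phi\,s)\qquad\text{for every such }s.
\label{eq:gradient}
\end{equation}
At most one integrable mean-zero function satisfies \eqref{eq:gradient}, since the difference of two would be orthogonal to every bounded function. Such a function is therefore the EIF if its variance is finite, and otherwise no EIF exists. General regular submodels are treated in Lemma~\ref{lem:regular}.

\section{Coarsened estimands}
\label{sec:coarsened}

Let $h$ partition $[\ell,u]$ into measurable bins $\mathcal B_1,\dots,\mathcal B_K$ of diameters $w_1,\dots,w_K$. Put
\[
\tM=h(M),\qquad g_k(c)=P(\tM=k\mid a_0,c),\qquad \bar m_k(c)=\E(M\mid\tM=k,a_0,c).
\]
Bins with $g_k(c)=0$ are omitted from sums. The naive and debiased coarsened functionals of \cite{ou} are
\[
\theta_h(c)=\sum_k g_k(c)\,\E(Y\mid\tM=k,a_1,c),
\qquad
\widetilde\theta_h(c)=\sum_k g_k(c)\,\mu(\bar m_k(c),c).
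\]
The following bounds, from Lemmas~3.1 and~4.1 of \cite{ou}, explain the interest of $\widetilde\theta_h$. We prove them for completeness and do not use them later.

\begin{lemma}
\label{lem:coarsening}
Fix $c$, and let $I_k$ be the smallest interval containing $\mathcal B_k$.
\begin{enumerate}
\item[(i)] If $|\partial_m\mu(m,c)|\le L_k$ on $I_k$ for each $k$, then $|\theta_h(c)-\theta(c)|\le\sum_k g_k(c)L_kw_k$.
\item[(ii)] We have $\widetilde\theta_h(c)-\theta(c)=\sum_kg_k(c)R_k$, where $R_k=\mu(\bar m_k(c),c)-\E\{\mu(M,c)\mid\tM=k,a_0,c\}$. If $|\partial_m^2\mu(m,c)|\le L_k$ on $I_k$, then
\[
|R_k|\le\tfrac12L_k\Var(M\mid\tM=k,a_0,c)\le\tfrac18L_kw_k^2 .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:coarsening}. For bins of equal width and uniformly bounded derivatives, the two errors are $O(1/K)$ and $O(1/K^2)$.

\section{Smoothed coarsened estimands}
\label{sec:smoothed}

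\subsection{Weights and centers}

Fix a kernel $\mathcal K$ and a bandwidth $b>0$, and let $\Kb(z)=b^{-1}\mathcal K(z/b)$. For a center $x$, define
\[
D(x,C)=\E\{\Kb(M-x)\mid a_1,C\},\qquad \omega(x)=\frac{\Kb(M-x)}{D(x,C)} .
\]
Given centers $m_k=m_k(C)$ at which $D$ is finite and nonzero, put $\omega_k=\omega(m_k)$. From now on we mostly suppress the argument $C$. The smoothed parameter $\Psi$ of \cite{ou} is defined by
\begin{equation}
\eta_k=\E(Y\omega_k\mid a_1,C),\qquad \Theta=\sum_kg_k\eta_k,\qquad \Psi(P)=\E(\Theta).
\label{eq:target}
\end{equation}

An EIF depends on how the parameter is defined at laws near $P$, so we must say which parts of \eqref{eq:target} are recomputed when the law changes. There are three versions.
\begin{enumerate}
\item[(a)] \emph{Fixed weights.} The functions $\omega_k$ are held fixed. In this version they may be any measurable functions of $(M,C)$.
\item[(b)] \emph{Fixed centers.} The functions $m_k$ are held fixed, and $D$ is recomputed.
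\item[(c)] \emph{Unknown centers.} The centers are $m_k=\bar m_k$, and both they and $D$ are recomputed.
\end{enumerate}
Theorem~5.2 of \cite{ou} is worded in terms of fixed centers, while its proof holds the whole weight fixed. We treat both readings at once by setting
\[
v_k=1\ \text{ in version (a)},\qquad v_k=\omega_k\ \text{ in version (b)}.
\]
A subscript $t$ marks a quantity computed under $P_t$. Quantities without it, including $W_j$, $\omega_k$ and $v_k$, are always computed under $P$. In both versions,
\begin{equation}
\E(v_k\mid a_1,C)=1,\qquad
\eta_{k,t}=\frac{\E_t(Y\omega_k\mid a_1,C)}{\E_t(v_k\mid a_1,C)} .
\label{eq:ratio}
\end{equation}
In (a) this is the definition. In (b) it holds because the factor $1/D(m_k,C)$ cancels from the ratio.

\subsection{Influence functions}

The statement in \cite{ou} leaves its regularity conditions implicit. We use the following two.
\begin{enumerate}
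\item[(R1)] $H=\sum_kg_kH_k$ is integrable, where $H_k=\E(|Y\omega_k|\mid a_1,C)$.
\item[(R2)] $\E(|v_k|\mid a_1,C)\le\kappa$ for all $k$ and some constant $\kappa\ge1$.
\end{enumerate}
Condition (R1) says that the integral defining $\Psi(P)$ converges absolutely. Condition (R2) is automatic in version (a), and in version (b) when $\mathcal K\ge0$. Its only purpose is to admit signed kernels.

\begin{theorem}
\label{thm:main}
In version (a) or (b), assume (R1) and (R2). Then
\begin{equation}
\phi=W_1\sum_kg_k\,(Y\omega_k-v_k\eta_k)+W_0\,(\eta_{\tM}-\Theta)+\Theta-\Psi(P)
\label{eq:eif}
\end{equation}
has mean zero and satisfies \eqref{eq:gradient}. Hence $\Psi$ has an EIF if and only if $\E(\phi^2)<\infty$, and the EIF is then $\phi$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Write $\phi^{(a)}$ and $\phi^{(b)}$ for \eqref{eq:eif} in the two versions. Since
\[
\eta_{\tM}-\Theta=\sum_k\eta_k\{\I(\tM=k)-g_k\},
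\]
the function $\phi^{(a)}$ is exactly the one displayed in Theorem~5.2 of \cite{ou}. In $\phi^{(b)}$, the residual $Y\omega_k-\eta_k$ is replaced by $\omega_k(Y-\eta_k)$. This is the usual residual for a ratio of conditional means; compare \cite[Proposition~3]{rotnitzky}.

Unknown centers contribute one more residual.

\begin{theorem}
\label{thm:centers}
In version (c), suppose that: (i) $\mathcal K$ is bounded and Lipschitz; (ii) $M$ has a density given $(A=a_1,C)$, or $\mathcal K$ is differentiable; (iii) $D(m_k,C)\ge\delta$ for all $k$ and a constant $\delta>0$; and (iv) $G=\E(|Y|\mid a_1,C)$ is integrable. Then the conclusions of Theorem~\ref{thm:main} hold for
\[
\phi^{(c)}=\phi^{(b)}+W_0\,\alpha_{\tM}\,(M-m_{\tM}),
\qquad
\alpha_k=-\frac{\E\{(Y-\eta_k)\,\Kb'(M-m_k)\mid a_1,C\}}{D(m_k,C)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:centers}. The added term agrees with the one in \cite{ou}, where it is added to $\phi^{(a)}$ instead of $\phi^{(b)}$.

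\begin{remark}
\label{rem:counter}
The formulas of \cite{ou} do not hold in general for versions (b) and (c). They exceed the correct ones by
\[
\phi^{(a)}-\phi^{(b)}=W_1\sum_kg_k\eta_k(\omega_k-1).
\]
The term for unknown centers cannot absorb this difference, because it vanishes on $\{A=a_1\}$. Appendix~\ref{app:counter} gives a submodel along which $\Psi$ is constant, although the published formulas assign it a nonzero derivative.
\end{remark}

Some authors require \eqref{eq:gradient} along every submodel that is differentiable in quadratic mean. That requirement needs a further restriction even for the mean of an unbounded variable. Under the customary bounds, the same secant argument meets it.

\begin{lemma}
\label{lem:regular}
In the setting of Theorem~\ref{thm:main} or~\ref{thm:centers}, suppose that $Y$ is bounded on the sample space and that $\pi(a_0\mid C)$ and $\pi(a_1\mid C)$ are bounded away from zero. In version (a), let the $\omega_k$ be bounded. In versions (b) and (c), let $\mathcal K$ be bounded and nonnegative, and let $D(x,C)\ge\delta>0$ at the centers in (b) and for all $x\in[\ell,u]$ in (c). Then $\frac{d}{dt}\Psi(P_t)|_{t=0}=\E(\phi s)$ along every submodel on which $\Psi$ is defined and which is differentiable in quadratic mean at $P$ with score $s$.
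\end{lemma}

The proof is in Appendix~\ref{app:regular}.

\section{Discussion}
\label{sec:discussion}

The EIF of the smoothed coarsened functional follows from computing the mean of one random variable under two laws. Under the perturbed law its residuals are centered, and under the original law they telescope. This replaces the separate influence functions of the nuisances, the rules for combining them, and the verification of the result. It also shows which residual is the right one: it must remain centered when the law moves. For renormalized weights, $\omega_k(Y-\eta_{k,t})$ has this property and $Y\omega_k-\eta_{k,t}$ in general does not. One-step estimators that estimate $D$ should therefore be built from $\phi^{(b)}$ or $\phi^{(c)}$. Our results concern a fixed partition and bandwidth. We have not revisited the smoothing error as $b\to0$ or the large-sample theory of the estimators.

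\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

Appendix~\ref{app:glossary} matches our notation to that of \cite{ou}, and Appendix~\ref{app:proofs} gives the proofs. The proof of the main theorem, in Appendix~\ref{app:main}, depends on none of the others.

\section{Glossary of notation}
\label{app:glossary}

\begin{center}
\begin{tabular}{lll}
\toprule
Here & In \cite{ou} & Meaning\\
\midrule
$g_k$, $m_k$ & $g_k(a_0,C)$, $m_k(a_0,C)$ & Bin probability and kernel center\\
$\omega_k$ & $\omega_{b,k}(M\mid a_1,C)$ & Normalized kernel weight\\
$\eta_k$ & $\mu_{b,k}(a_1,C)$ & Kernel-weighted outcome mean\\
$\Theta$, $\Psi(P)$ & $\widetilde\theta_{h,b}(Q)(C)$, $\widetilde\psi_{h,b}(Q)$ & Conditional and marginal smoothed functionals\\
$\phi^{(a)}$ & $\widetilde\phi^{\mathrm{fixed}}_{h,b}(Q)$ & EIF for fixed weights\\
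$\phi^{(c)}-\phi^{(b)}$ & $\widetilde\phi^{\omega}_{h,b}(Q)$ & Term for unknown centers\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{Lemma~\ref{lem:coarsening}}
\label{app:coarsening}

Drop $c$ from the notation. Conditioning on the bin gives $\theta=\sum_kg_k\E\{\mu(M)\mid\tM=k,a_0\}$.

For (i), both $\E(Y\mid\tM=k,a_1)$ and $\E\{\mu(M)\mid\tM=k,a_0\}$ are averages of $\mu$ over $\mathcal B_k$, where $\mu$ varies by at most $L_kw_k$.

For (ii), the two functions $L_km^2/2\pm\mu(m)$ are convex on $I_k$. Jensen's inequality given $(\tM=k,a_0)$ yields $\pm R_k\le\frac12L_k\Var(M\mid\tM=k,a_0)$. The variance is at most the mean squared distance to the midpoint of $I_k$, hence at most $w_k^2/4$. These two steps are the classical bounds of H\"older and Popoviciu. \qed

\subsection{Theorem~\ref{thm:main}}
\label{app:main}

Fix a bounded mean-zero $s$, and let $\kappa|t|\,\|s\|_\infty\le1/2$. Define
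\begin{equation}
U_t=\Theta_t+W_0\,(\eta_{\tM,t}-\Theta_t)+W_1\sum_kg_k\,(Y\omega_k-v_k\eta_{k,t}),
\label{eq:U}
\end{equation}
so that $U_0=\phi+\Psi(P)$. The bound in Part (II) shows that every term is integrable under $P$, and hence under $P_t$.

\paragraph{Part (I): The two means.}
Under $P_t$, the last two terms of \eqref{eq:U} have mean zero given $(A,C)$, by $\Theta_t=\sum_kg_{k,t}\eta_{k,t}$ and by \eqref{eq:ratio}. Thus $\E_t(U_t)=\E_t(\Theta_t)=\Psi(P_t)$. Under $P$, by \eqref{eq:ipw} and \eqref{eq:ratio}, the terms telescope:
\[
\E(U_t\mid C)=\Theta_t+\Big(\sum_kg_k\eta_{k,t}-\Theta_t\Big)+\Big(\Theta-\sum_kg_k\eta_{k,t}\Big)=\Theta .
\]
Thus $\E(U_t)=\Psi(P)$, and in particular $\E(\phi)=0$. Subtracting,
\[
\Psi(P_t)-\Psi(P)=\E_t(U_t)-\E(U_t)=t\,\E(U_ts),
\]
which is \eqref{eq:secant}.

\paragraph{Part (II): The limit.}
By Bayes' rule and \eqref{eq:ratio},
\begin{equation}
g_{k,t}=\frac{\E\{\I(\tM=k)(1+ts)\mid a_0,C\}}{1+t\,\E(s\mid a_0,C)},
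\qquad
\eta_{k,t}=\frac{\E\{Y\omega_k(1+ts)\mid a_1,C\}}{1+t\,\E(v_ks\mid a_1,C)} .
\label{eq:bayes}
\end{equation}
These are ratios of affine functions of $t$, with denominators at least $1/2$. Hence $U_t\to U_0$ almost surely as $t\to0$. Also $g_{k,t}\le3g_k$ and $|\eta_{k,t}|\le3H_k$, so
\[
|U_t|\le9H+W_0\,(3H_{\tM}+9H)+W_1\sum_kg_k\,(|Y\omega_k|+3|v_k|H_k).
\]
By \eqref{eq:ipw}, the right side has mean at most $(22+3\kappa)\E(H)<\infty$. Dominated convergence gives $\E(U_ts)\to\E(U_0s)=\E(\phi s)$, which proves \eqref{eq:gradient}. \qed

\subsection{Theorem~\ref{thm:centers}}
\label{app:centers}

We add one term to the telescoping sum, whose coefficient is a secant slope in the center. Let $\Lambda>0$ be a Lipschitz constant of $\Kb$. For $|x-m_k|\le\delta/(2\Lambda)$, we have $D(x,C)\ge\delta/2$ and $|\omega(x)|\le\kappa$, where now $\kappa=2\|\Kb\|_\infty/\delta$. For these $x$, put
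\[
\nu(x)=\E\{Y\omega(x)\mid a_1,C\},\qquad
q_k(x)=\frac{\nu(x)-\eta_k}{x-m_k}\quad(x\ne m_k),\qquad q_k(m_k)=\alpha_k .
\]
Since $\E\{(Y-\eta_k)\Kb(M-m_k)\mid a_1,C\}=0$, for $x\neq m_k$ we have
\[
q_k(x)=\frac1{D(x,C)}\,\E\Big\{(Y-\eta_k)\,\frac{\Kb(M-x)-\Kb(M-m_k)}{x-m_k}\;\Big|\;a_1,C\Big\}.
\]
The inner quotient is bounded by $\Lambda$. By (ii), it tends almost surely to $-\Kb'(M-m_k)$ as $x\to m_k$, because a Lipschitz function is differentiable almost everywhere. So $q_k$ is continuous at $m_k$. As $|\eta_k|\le\kappa G$, we also have $|q_k|\le2\Lambda(1+\kappa)G/\delta$.

By Bayes' rule,
\begin{equation}
|m_{k,t}-m_k|
=\frac{|t\,\E\{(M-m_k)s\mid\tM=k,a_0,C\}|}{1+t\,\E(s\mid\tM=k,a_0,C)}
\le2|t|\,\|s\|_\infty(u-\ell)
\label{eq:move}
\end{equation}
when $|t|\,\|s\|_\infty\le1/2$. For all small $t$ we may therefore define
\begin{equation}
\begin{aligned}
U_t={}&\Theta_t+W_0\,(\eta_{\tM,t}-\Theta_t)+W_1\sum_kg_k\,\omega(m_{k,t})\,(Y-\eta_{k,t})\\
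&+W_0\sum_k\I(\tM=k)\,q_k(m_{k,t})\,(M-m_{k,t}).
\end{aligned}
\label{eq:Uc}
\end{equation}
The functions $\omega(\cdot)$ and $q_k(\cdot)$ are computed under $P$, and $U_0=\phi^{(c)}+\Psi(P)$.

\paragraph{Part (I): The two means.}
The weight $\omega(m_{k,t})$ is $\Kb(M-m_{k,t})$ times a function of $C$. Hence \eqref{eq:ratio} and \eqref{eq:bayes} hold with $\omega(m_{k,t})$ in place of both $\omega_k$ and $v_k$. Under $P_t$, the last three terms of \eqref{eq:Uc} thus have mean zero given $(A,C)$, the final one by the definition of $m_{k,t}$. So $\E_t(U_t)=\Psi(P_t)$. Under $P$, using $q_k(x)(m_k-x)=\eta_k-\nu(x)$,
\[
\E(U_t\mid C)=\sum_kg_k\Big[\eta_{k,t}+\{\nu(m_{k,t})-\eta_{k,t}\}+\{\eta_k-\nu(m_{k,t})\}\Big]=\Theta .
\]
So $\E(U_t)=\Psi(P)$, and \eqref{eq:secant} follows.

\paragraph{Part (II): The limit.}
By \eqref{eq:move}, $q_k(m_{k,t})\to\alpha_k$, and $\omega(m_{k,t})\to\omega_k$ uniformly. By \eqref{eq:bayes}, $g_{k,t}\to g_k$ and $\eta_{k,t}\to\eta_k$, with $|\eta_{k,t}|\le3\kappa G$ for small $t$. Hence $U_t\to U_0$ almost surely. Each term of $U_t$ is bounded by a constant times $G+W_0G+W_1(|Y|+G)$, which has mean $4\E(G)<\infty$. This justifies Part (I), and dominated convergence in \eqref{eq:secant} gives \eqref{eq:gradient}. \qed

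\subsection{Remark~\ref{rem:counter}}
\label{app:counter}

Let $C$ be constant and let $A$, $M$, $Y$ be independent. Take $P(A=a_1)=1/2$, $M$ uniform on $[0,1]$, and $Y$ bounded with mean $\lambda\ne0$. Use one bin, with center $1/2$, which is also the within-bin mean. Take $\mathcal K(z)=\frac34(1-z^2)_+$ and $b=1/2$. Then
\[
\omega_1=6M(1-M),\qquad \E(\omega_1)=1,\qquad \E(\omega_1^2)=6/5,\qquad \eta_1=\lambda,\qquad \alpha_1=0 .
\]
Both published formulas reduce to $\phi^{(a)}=W_1(Y\omega_1-\lambda)$.

The score $s=W_1(\omega_1-1)$ is bounded, has mean zero, and depends only on $(A,M)$. Under $P_t$, the outcome is therefore still independent of $(A,M)$ with mean $\lambda$. Every normalized kernel average of $Y$ then equals $\lambda$, so $\Psi(P_t)=\lambda$ for all small $t$ in versions (b) and (c). However,
\[
\E(\phi^{(a)}s)=\lambda\,\E(W_1^2)\,\E\{(\omega_1-1)^2\}=2\lambda/5\ne0 ,
\]
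so $\phi^{(a)}$ violates \eqref{eq:gradient} in these versions. \qed

\subsection{Lemma~\ref{lem:regular}}
\label{app:regular}

Let $p_t$ and $p$ be densities of $P_t$ and $P$. Differentiability in quadratic mean says that $\|\sqrt{p_t}-\sqrt p-\frac t2s\sqrt p\|_2=o(t)$. Factoring $p_t-p$ as a difference of squares and applying the Cauchy--Schwarz inequality gives $\|p_t-p-tsp\|_1=o(t)$.

Define $U_t$ by \eqref{eq:U} or \eqref{eq:Uc}. In version (c), $\omega(x)$ and $q_k(x)$ are now defined and bounded on all of $[\ell,u]$. Since $P_t$ and $P$ may have different null sets, we fix versions as follows. Keep all $K$ bins, and set undefined centers to $\ell$ and undefined kernel averages to $0$. Set $W_0=W_1=0$ on the $P$-null set of covariate values where an assumed bound fails. Each $\eta_{k,t}$ is an average of a bounded variable with nonnegative weights, so we can take $U_t$ bounded uniformly in $t$.

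The computation of the two means did not use the form of the submodel. Therefore
\[
\frac{\Psi(P_t)-\Psi(P)}t=\int U_t\,\frac{p_t-p}t=\E(U_ts)+o(1),
\]
and it suffices to show that $U_t\to U_0$ in $P$-probability.

Suppose that $Z_t$ is uniformly bounded and $\E_t(Z_t\mid C)=0$. With $\sigma_t(C)$ the sign of $\E(Z_t\mid C)$,
\begin{equation}
\E\big|\E(Z_t\mid C)\big|=\int\sigma_tZ_t\,(p-p_t)\longrightarrow0 .
\label{eq:continuity}
\end{equation}
Taking $Z_t=W_0\{\I(\tM=k)-g_{k,t}\}$ gives $g_{k,t}\to g_k$ in $L_1(P)$. In versions (a) and (b), taking $Z_t=W_1(Y\omega_k-v_k\eta_{k,t})$ gives $\eta_{k,t}\to\eta_k$ in $L_1(P)$, and we are done.

In version (c), apply \eqref{eq:continuity} to $W_0\I(\tM=k)(M-m_{k,t})$ and to $W_1\omega(m_{k,t})(Y-\eta_{k,t})$. This gives $g_k(m_k-m_{k,t})\to0$ and $\nu(m_{k,t})-\eta_{k,t}\to0$ in $L_1(P)$. The functions $\omega$, $\nu$ and $q_k$ are continuous at $m_k$. So on $\{g_k>0\}$, each of $m_{k,t}$, $\omega(m_{k,t})$, $q_k(m_{k,t})$ and $\eta_{k,t}$ converges in probability to its value at $t=0$. On $\{g_k=0\}$, bin $k$ enters $U_t$, $P$-almost surely, only through $g_{k,t}\eta_{k,t}$, which tends to zero in probability. Hence $U_t\to U_0$ in $P$-probability. \qed

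\end{document}
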